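# Globally Consistent Frequentist Mapping under Uncertainty, with Optimal Accuracy in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frequentist estimator is given for mapping a grid of $M$ cells with a noisy, finite-range sensor whose location is known only through a calibrated belief. It stores $O(M)$ numbers, uses amortized constant arithmetic per reading, and converges from every initial estimate whenever the readings persistently identify the map. For planar maps with balanced visits, two identifiability conditions give each visible cell an error of order $n^{-1/2}$ after $nM$ readings, with constants independent of $M$. For interior maps, non-random beliefs and reading probabilities bounded below, the Cramér–Rao bound is attained once $n\gg\log^3M$. For periodic surveys with probabilities bounded below, the first condition is necessary for the rate, and the second is necessary for estimation from nearby readings. Unless NP = RP, no polynomial-time estimator attains the rate without the second condition, or in three dimensions with both.

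## 1 Introduction

This paper concerns the estimation of a large, dense map by a mobile sensor of uncertain location. Location uncertainty couples the cells and makes the likelihood non-concave. We ask how much accuracy must be given up to keep the cost linear in the size of the map.

Chakravorty and Saha [1] proposed a stochastic approximation scheme of linear cost, called E2. Their consistency theorem [1, Propositions 1–3] treats binary cells and assumes a geometrically ergodic belief process and a diagonally dominant mean field. It gives convergence provided that the iterates return infinitely often to a compact subset of the basin of the true map. No rate is given. The proviso cannot be removed: Section 4.5 gives an identifiable problem, satisfying both assumptions, in which E2 converges to the wrong map.

Other mapping methods treat the coupling through forward sensor models [2], joint Bayesian updates [3] or guaranteed uncertainty sets [4]. Online EM [5], applied to mapping in [6], is guaranteed in general only to approach stationary points. The online method of Gerber and Heine [7] converges globally for independent, identically distributed data, but its guarantee requires at least $2^M$ particles here. Alberti, Arroyo and Santacesaria [8] solve stable inverse problems by searching a net of the whole parameter set and then taking gradient steps. Wang [9] obtains global polynomial-time estimators for particular PDE models. On graphs, local searches approximate the optimal value of a Markov random field [10], and sensitivities decay exponentially near a solution with uniformly positive curvature [11]. We know of no earlier result giving global convergence, linear cost and cellwise accuracy independent of $M$ for the model of [1].

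We construct an estimator E3 with the following properties.

1. It is globally consistent under persistent identifiability alone, for any number of cell states. Ergodicity, dominance and the return condition are not needed.
2. In the plane, under assumptions A 1–A 3 below, each visible cell satisfies $\Pr(\text{error}>x)\le2e^{-cnx^2}$, with $c$ independent of $M$. In regular cases the estimator is also efficient.
3. The assumptions are necessary in the sense of Proposition 3. Unless NP = RP, the rate in item 2 is out of reach of all polynomial-time estimators in three dimensions.

No uniform curvature is assumed. The key step (Proposition 2) derives it, in the plane, from conditions that concern one cell at a time.

Several tools are borrowed. Searching and then refining is the plan of [8], and goes back to one-step estimation [12]. We also use the IMS localization identity [13], a logarithmic cutoff familiar from planar spin systems [14], Widman's hole filling [15], and exponential weights and decay estimates for banded operators [16, 17]. Our constants are large, and no claim is made about practical speed.

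Section 2 gives the model, Section 3 the estimator, and Section 4 its analysis. Section 5 treats range sensors and simultaneous localization and mapping (SLAM).

## 2 Preliminaries

### 2.1 Model

The cells form a set $V\subset\mathbb Z^d$ of size $M$. Let $\rho$ be the maximum-norm distance, and let $B(i,R)=\{j\in V:\rho(i,j)\le R\}$. The cells are independent and each takes one of $D$ values. The law $P_i$ of cell $i$ is identified with its first $D-1$ probabilities.

The true map $P^*$ lies in a known set $K=\prod_iK_i$. Each $K_i$ is the whole simplex, or a convex polytope in it with a bounded number of facets. Thus $K_i$ has diameter at most $\sqrt2$. We write $|\cdot|$ for the Euclidean norm within a cell, $\|u\|_\infty=\max_i|u_i|$, and $\|u\|^2=\sum_i|u_i|^2$.

At time $t$ the sensor has a belief $b_t$ on its pose $s$, which may depend on the past in any way. Given the past and $b_t$, the reading $z_t$ takes values in a finite set $Z$ and has law $p_t(\cdot|P^*)$, where
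$$p_t(z|P)=\sum_sb_t(s)\sum_qp(z|s,q)\prod_iP_i(q_i).\tag{1}$$
This is the observation law of [1, Eq. (35)]. It says that the belief is calibrated and that random cells are drawn afresh for each reading. Deterministic maps are included. Calibration is relaxed in Section 5.

The sensor range and the support of the belief are bounded. Precisely, $b_t$ determines an *anchor* $a_t\in V$ such that (1) depends only on the cells in $B(a_t,r)$, where $r\ge1$ is a fixed integer. Hence (1) is a polynomial with a bounded number of variables and bounded coefficients.

### 2.2 Problem Formulation

**Problem 1 (Global consistency).** *With $O(M)$ memory and constant work per reading, recover $P^*$ from an arbitrary initial estimate.*

**Problem 2 (Accuracy in large maps).** *With the same resources, attain the optimal error in each cell, uniformly in $M$.*

We count arithmetic operations and stored real numbers. The coefficients of (1) are treated as input. Forming them costs a constant per pose in the support of $b_t$.

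## 3 The Mapping Approach

The estimate is updated at the times $nM$, where $n=m^2$ and $m=1,2,\dots$. Choose any $\hat P^{(0)}\in K$ and any $p_0\in(0,1]$. Reading $t$ receives the weights
$$w_t(z)=1/\max\{p_t(z|\hat P),p_0\},$$
where $\hat P$ is the latest estimate formed before time $t$. For each anchor $a$ we accumulate the coefficients of
$$L_a(P)=\frac1n\sum_{t\le nM,\ a_t=a}\ \sum_zw_t(z)\big(1\{z_t=z\}-p_t(z|P)\big)^2,\qquad L=\sum_aL_a.\tag{2}$$
The readings are then discarded. Put
$$R_m=\lceil(\log(m+2))^{1/(d+1)}\rceil,\qquad\gamma_m=1/\log(m+2),\qquad J_m=\lceil\log^3(m+2)\rceil.$$
Let $\Pi_j$ be the projection onto $K_j$. Let $G_j$ be the image under $\Pi_j$ of the grid of mesh $1/R_m$ in $[0,1]^{D-1}$.

**Estimator E3 (update $m$).**

*Local fit.* For each cell $i$, minimize
$$\sum_{a\in B(i,R_m)}2^{-\rho(i,a)}L_a(Y)$$
over $Y_j\in G_j$, $j\in B(i,R_m+r)$. Keep the central value, $X_i^0=Y_i$.

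*Refinement.* For $k=0,\dots,J_m-1$ and all $j$, set
$$X_j^{k+1}=\Pi_j\{X_j^k-\gamma_m\partial_jL(X^k)\}.\tag{3}$$
Output $\hat P^{(m)}=X^{J_m}$.

**Remark 1.** Each $L_a$ has a bounded number of coefficients, so the memory is $O(M)$. A local fit examines $\exp(O(R_m^d\log(R_m+1)))=m^{o(1)}$ candidates, one at a time. Update $m$ therefore costs $Mm^{o(1)}$ operations and follows $(2m-1)M$ new readings. The amortized work per reading is bounded independently of $M$ and $t$.

**Remark 2.** The output $\hat P_i^{(m)}$ depends only on the polynomials $L_a$ with $a\in B(i,\ell_m)$, where $\ell_m=R_m+2rJ_m$. Adding constants to them changes nothing.

## 4 Consistency

The analysis has two parts. The local fit brings every cell close to its true value. The gradient steps then contract in a norm concentrated around each cell, provided that the loss has curvature independent of $M$. Planarity is used only to obtain this curvature.

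### 4.1 Assumptions and Main Result

At update $m$, define the discrepancy
$$\Delta_a(P)=\frac1n\sum_{t\le nM,\ a_t=a}\ \sum_z\big(p_t(z|P)-p_t(z|P^*)\big)^2,\qquad\Delta=\sum_a\Delta_a.$$
Some cells, such as those inside a wall, are never seen. We therefore fix a set $O\subseteq V$ of *visible* cells. We also fix constants $\nu,\sigma$ and a function $\omega(R)\to0$. The estimator knows none of these.

**A 1 (Balance).** *No cell anchors more than $\nu n$ of the first $nM$ readings.*

**A 2 (Separation).** *For $P\in K$, $\Delta(P)=0$ if $P=P^*$ on $O$, and*
$$\Delta(P)\ge\sigma^{-2}|P_i-P_i^*|^2\quad\text{for every }i\in O.$$

**A 3 (Identifiability from nearby readings).** *For $P\in K$, $i\in O$ and integers $R\ge1$,*
$$\sum_{a\in B(i,R)}\Delta_a(P)\le1/R\quad\text{implies}\quad|P_i-P_i^*|\le\omega(R).$$

A 2 compares the evidence from the whole map with the error in a single cell. In A 3, the decay of $\omega$ may be arbitrarily slow. Let $\Omega_m$ be the event that all three assumptions hold at update $m$. Unless stated otherwise, positive constants $c,C$ depend only on $d,D,r,|Z|,p_0,\nu,\sigma,\omega$.

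**Proposition 1 (Main result).** *The following hold for every initial estimate.*

*(a) Let $d$ be arbitrary. Consider the event that every $P\in K$ equal to $P^*$ on $O$ has $\Delta(P)=0$ at all updates, while every other $P\in K$ has $\liminf_m\Delta(P)>0$. Almost surely on this event, $\hat P_i^{(m)}\to P_i^*$ for all $i\in O$.*

*(b) Let $d\le2$. For all $m\ge1$, $i\in O$ and $x>0$,*
$$\Pr\big(\Omega_m,\ |\hat P_i^{(m)}-P_i^*|>x\big)\le2e^{-cnx^2}.\tag{4}$$

*(c) Let $d\le2$ and $O=V$. Suppose that each $K_i$ contains the ball of radius $\eta$ about $P_i^*$, and that every nonzero $p_t(z|P^*)$ is at least $p_0$. Define the score and the information at $P^*$ by*
$$S=\sum_{t\le nM}\nabla\log p_t(z_t|P^*),\qquad I=\sum_{t\le nM}\sum_z\frac{\nabla p_t(z|P^*)\nabla p_t(z|P^*)^T}{p_t(z|P^*)},$$
*omitting impossible readings. Let $m\ge m_0\ge1$, $0<\delta<1$ and $\lambda=\log(2Mn/\delta)$. On $\Omega_{m_0}\cap\dots\cap\Omega_m$, outside an event of probability $\delta$,*
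$$\|\hat P^{(m)}-P^*-I^{-1}S\|_\infty\le C\lambda^{3/2}/n.\tag{5}$$
*Here $C$ also depends on $\eta$ and $m_0$.*

Suppose that the assumptions hold surely. By (4), the worst visible cell has error $O(\sqrt{\log(2M)/n})$ in probability. If the map is deterministic, rounding recovers all visible cells except with probability $2Me^{-cn/4}$. Exponential convergence was observed experimentally for E2 in [1]; this is a guarantee of that kind for E3.

Part (c) gives efficiency. For non-random beliefs, $S$ has covariance $I$. The proof shows that a coordinate of $I^{-1}S$ is a sum of independent centered terms of size $O(1/n)$, with total variance at least $c/n$. Take $\delta=1/n$ and apply Lindeberg's theorem. If $n\to\infty$ and $\log^3M=o(n)$, each coordinate error, divided by the square root of its Cramér–Rao bound, tends to $N(0,1)$. This is the bound for the joint problem, with all cells unknown.

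### 4.2 Curvature in the Plane

**Proposition 2.** *Let A 1 hold, and let $\Delta$ vanish on maps equal to $P^*$ on $O$. Consider the inequality*
$$\Delta(P)\ge\kappa\sum_{j\in O}|P_j-P_j^*|^2\quad\text{for all }P\in K.\tag{6}$$

*(i) If $d\le2$, then A 2 and A 3 imply (6) with a constant $\kappa>0$ independent of $M$.*

*(ii) In any dimension, (6) implies A 2 and A 3, with $\sigma,\omega$ depending only on $\kappa,d,D,r,|Z|,\nu$.*

*Proof.* Call a symmetric block matrix *banded* if its blocks have norm at most $C$ and vanish for $\rho(j,k)>2r$. By A 1, the derivatives of $\Delta_a$ up to order three are bounded, so $\nabla^2\Delta$ is banded.

(i) *Step 1: infinitesimal errors.* Fix $P^\circ\in K$ equal to $P^*$ on $O$. Since $\Delta$ is a sum of squares vanishing at $P^\circ$, its gradient vanishes there. Put $A=\frac12\nabla^2\Delta(P^\circ)$.

Let $\mathcal T$ be the cone of vectors $u$ supported on $O$ such that each $u_j$ lies in the tangent cone of $K_j$ at $P_j^*$. Applying A 2 to $P^\circ+su$ and letting $s\downarrow0$ gives
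$$u^TAu\ge\sigma^{-2}\|u\|_\infty^2\qquad(u\in\mathcal T).\tag{7}$$
We may assume $\mathcal T\ne\{0\}$. Let $u$ minimize $u^TAu/\|u\|^2$ on $\mathcal T\setminus\{0\}$, with value $\mu$. Normalize it so that $\|u\|_\infty=|u_i|=1$.

Multiplying a single block of $u$ by a positive number keeps $u$ in $\mathcal T$. Stationarity under these variations gives $u_j^T(Au)_j=\mu|u_j|^2$ for every $j$. For any $\chi:V\to[0,1]$, the identity $2\chi_j\chi_k=\chi_j^2+\chi_k^2-(\chi_j-\chi_k)^2$ therefore yields
$$(\chi u)^TA(\chi u)=\mu\|\chi u\|^2-\tfrac12\sum_{j,k}(\chi_j-\chi_k)^2u_j^TA_{jk}u_k.\tag{8}$$

For an integer $\ell\ge1$, choose
$$\chi_j=\Big(1-\frac{\log(1+\rho(i,j))}{\log(1+\ell)}\Big)_+.$$
If $\rho(j,k)\le2r$, then
$$|\chi_j-\chi_k|\le\frac{C}{(1+\rho(i,j))\log(1+\ell)},$$
and this difference vanishes when $\rho(i,j)>\ell+2r$. Since $d\le2$, the sum of $(1+\rho(i,j))^{-2}$ over $B(i,\ell+2r)$ is at most $C\log(1+\ell)$. Also $\chi u\in\mathcal T$ and $\|\chi u\|_\infty=1$. Thus (7) and (8) give
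$$\sigma^{-2}\le\mu(2\ell+1)^2+C/\log(1+\ell).$$
Taking $\ell=\lceil e^{2C\sigma^2}\rceil$ shows that $\mu\ge\mu_0:=1/(2\sigma^2(2\ell+1)^2)$.

*Step 2: uniformly small errors.* Taylor expansion of each $\Delta_a$ gives
$$|\Delta(P^\circ+u)-u^TAu|\le C\|u\|_\infty\|u\|^2.$$
The constants do not depend on the values of $P^\circ$ outside $O$. Hence there is a constant $\epsilon_1>0$ such that (6) holds, with $\kappa=\mu_0/2$, for all $P$ whose visible errors are at most $\epsilon_1$.

*Step 3: arbitrary errors.* Fix $R$ with $\omega(R)\le\epsilon_1$. Given $P$, let $F$ be the set of visible cells with error above $\epsilon_1$. By A 3, each ball $B(j,R)$ with $j\in F$ carries discrepancy above $1/R$. Therefore
$$|F|\le R(2R+1)^d\Delta(P).$$
Reset the cells of $F$ to their true values, obtaining $P'$. Since $0\le\Delta_a\le2\nu$, we have $\Delta(P')\le\Delta(P)+C|F|$. Step 2 applies to $P'$, so
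$$\sum_{j\in O}|P_j-P_j^*|^2\le2|F|+2\Delta(P')/\mu_0\le C\Delta(P).$$

(ii) A 2 is immediate. Suppose that $P$ satisfies the premise of A 3, and put $U(\ell)=\sum_{j\in O\cap B(i,\ell)}|P_j-P_j^*|^2$. For $2r\le\ell\le R$, let $P'$ equal $P$ on $B(i,\ell)$ and $P^*$ elsewhere.

Anchors in $B(i,\ell-r)$ contribute at most $1/R$ to $\Delta(P')$. Every anchor satisfies
$$\Delta_a(P')\le C\sum_{j\in O\cap B(a,r)}|P'_j-P_j^*|^2,$$
because resetting the visible cells restores the true reading laws. Using this for the remaining anchors, (6) gives
$$\kappa U(\ell)\le1/R+C\big(U(\ell)-U(\ell-2r)\big).$$
With $\vartheta=C/(C+\kappa)$, it follows that $U(\ell-2r)\le\vartheta U(\ell)+(1-\vartheta)/(\kappa R)$. Iterating,
$$|P_i-P_i^*|^2\le1/(\kappa R)+2(2R+1)^d\vartheta^{\lfloor R/2r\rfloor}.$$
The right side tends to zero. *Q.E.D.*

### 4.3 Convergence of the Estimator

Put $\zeta_t(z)=1\{z_t=z\}-p_t(z|P^*)$. Expanding (2) gives $L_a=L_a(P^*)+E_a+N_a$. Here $E_a$ is $\Delta_a$ with the weights $w_t(z)$ inserted, and
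$$N_a(P)=-\frac2n\sum_{t\le nM,\ a_t=a}\ \sum_zw_t(z)\zeta_t(z)\big(p_t(z|P)-p_t(z|P^*)\big).$$
Note that $\Delta_a\le E_a\le\Delta_a/p_0$. Write $E=\sum_aE_a$ and $N=\sum_aN_a$. Let $\xi_a$ be the maximum over $K$ of the norms of $N_a$, its gradient and its Hessian.

We use the Azuma–Hoeffding inequality in the following form. If martingale differences satisfy $|Y_t|\le c_t$ with $c_t$ predictable, then
$$\Pr\Big(\big|\sum Y_t\big|>x,\ \sum c_t^2\le v\Big)\le2e^{-x^2/2v}.\tag{9}$$
Each coefficient of $nN_a$ is such a sum, with $c_t=C1\{a_t=a\}$. Hence
$$\Pr(\text{A 1 holds},\ \xi_a>x)\le Ce^{-cnx^2}.\tag{10}$$

**Lemma 1 (Local fit).** *Assume A 1 and A 3, and let $\epsilon>0$. If $m$ is large enough and $\max_a\xi_a$ is small enough, with thresholds independent of $M$, then $|X_i^0-P_i^*|\le\epsilon$ for all $i\in O$.*

*Proof.* Let $Y$ be the minimizer at cell $i$, extended arbitrarily to a map in $K$. Compare it with a grid map within $\sqrt D/R_m$ of $P^*$ in every cell. The weights $2^{-\rho(i,a)}$ have bounded sum, so A 1 gives
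$$\sum_{a\in B(i,R_m)}2^{-\rho(i,a)}\Delta_a(Y)\le C\big(R_m^{-2}+\max_a\xi_a\big).\tag{11}$$
Fix $R$ with $\omega(R)\le\epsilon$. A 3 applies once $R_m\ge R$ and the right side of (11) is at most $2^{-R}/R$. *Q.E.D.*

**Lemma 2 (Refinement).** *Fix $\bar P\in K$, constants $\kappa,\epsilon>0$ and numbers $\bar g_j\ge0$. For $X\in K$, let $e$ equal $X-\bar P$ on $O$ and zero elsewhere. Suppose that whenever $\|e\|_\infty\le\epsilon$ we can write $\nabla L(X)=He+g$, where $|g_j|\le\bar g_j$, $H$ is banded, and*
$$(\phi e)^TH(\phi e)\ge\kappa\|\phi e\|^2\quad\text{for all }\phi:V\to[0,1].$$
*If $\gamma_m$, $\|e^0\|_\infty$ and $\max_j\bar g_j$ are at most $c$, then the iterates (3) satisfy*
$$|e_i^{J_m}|\le\frac Cn+C\sum_je^{-\alpha\rho(i,j)}\bar g_j.\tag{12}$$
*The positive constants $c,C,\alpha$ may also depend on $\kappa$ and $\epsilon$.*

*Proof.* Fix a center $i$, and put $\phi_j=e^{-\alpha\rho(i,j)}$ and $u=\phi e$. Then $\phi He=\tilde Hu$, where $\tilde H_{jk}=(\phi_j/\phi_k)H_{jk}$. Bandedness gives $\|\tilde H-H\|\le C\alpha$ for $\alpha\le1$. Choose $\alpha$ so that this is at most $\kappa/2$. For small $\gamma=\gamma_m$,
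$$\|u-\gamma\tilde Hu\|^2\le(1-\gamma\kappa+C\gamma^2)\|u\|^2\le(1-\gamma\kappa/4)^2\|u\|^2.$$
The projections are nonexpansive in each cell, and hence in the weighted norm. As long as the earlier iterates satisfy $\|e\|_\infty\le\epsilon$, we obtain
$$|e_i^k|\le\|\phi e^k\|\le(1-\gamma\kappa/4)^k\|\phi e^0\|+(4/\kappa)\|\phi\bar g\|.$$
Since $\|\phi\|\le C$, the right side is at most $\epsilon$ for every center when $c$ is small. By induction the bound holds for all $k$. Finally, $\gamma_mJ_m\ge\log^2(m+2)$, so the first term is at most $C/n$ at $k=J_m$. *Q.E.D.*

*Proof of Proposition 1(b).* Work on $\Omega_m$, where (6) holds by Proposition 2. We verify the hypothesis of Lemma 2 with $\bar P=P^*$.

Given $X$, put $X^\circ=X-e$. Both $E$ and $\nabla E$ vanish at $X^\circ$. Thus $\nabla L(X)=He+\nabla N(X)$, where
$$H=\int_0^1\nabla^2E(X^\circ+se)\,ds,\qquad|\partial_jN(X)|\le\bar g_j:=\sum_{a\in B(j,r)}\xi_a.$$
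For $u=\phi e$ and $0\le s\le1$, the map $X^\circ+su$ lies in $K$. By (6), $u^T\nabla^2E(X^\circ)u\ge2\kappa\|u\|^2$. Moreover, $\|H-\nabla^2E(X^\circ)\|\le C\|e\|_\infty$. The hypothesis therefore holds for a small constant $\epsilon$.

Lemmas 1 and 2 now show that, if $m\ge C$ and all $\xi_a\le c$, then
$$|\hat P_i^{(m)}-P_i^*|\le\frac Cn+C\sum_ae^{-\alpha\rho(i,a)}\xi_a.\tag{13}$$
In fact it suffices that $\xi_a\le c$ on $B(i,\ell_m)$. The argument is deterministic, and by Remark 2 we may replace all other $N_a$ by zero without changing the output at $i$.

Let $0<\delta<1$. By (10) and a union bound, outside an event of probability $\delta$,
$$\xi_a\le C\sqrt{\big(\log(2/\delta)+\rho(i,a)\big)/n}\quad\text{for all }a.$$
If $\log(2/\delta)/n$ is below a small constant, then $m$ is large and $\ell_m/n$ is small. So (13) applies and bounds the error by $C\sqrt{\log(2/\delta)/n}$. Otherwise this bound holds after increasing $C$, because errors never exceed $\sqrt2$. This proves (4).

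*Proof of Proposition 1(a).* Here $M$ is fixed and constants may depend on $V$. A 1 always holds with $\nu=M$. By (10) and the Borel–Cantelli lemma, $\max_a\xi_a\to0$ almost surely.

The functions $\Delta$ are Lipschitz on the compact set $K$, uniformly in $m$. On the stated event, any sequence $P^m\in K$ therefore has $\Delta(P^m)\to0$ if and only if its visible cells tend to their true values.

For large $m$, every ball $B(i,R_m)$ equals $V$. Inequality (11), which uses only A 1, shows that every local fit has discrepancy tending to zero. Thus $X^0\to P^*$ on $O$, and $E(X^0)\to0$. For small $\gamma_m$, projected gradient steps do not increase $L$. Hence
$$\Delta(\hat P^{(m)})\le E(X^0)+2\sum_a\xi_a\to0.$$

*Proof of Proposition 1(c).* Since $P^*$ is interior, a reading that is impossible under $P^*$ is impossible under every map and can be ignored.

The matrix $A=I/n$ is banded. By (6), its eigenvalues lie in $[\kappa,\Lambda]$ for a constant $\Lambda$. In the series $A^{-1}=\Lambda^{-1}\sum_k(\mathrm{Id}-A/\Lambda)^k$, the $k$th power has spectral norm at most $(1-\kappa/\Lambda)^k$ and at most $C(k+1)^d$ nonzero entries per row. As in [17], it follows that
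$$\|I^{-1}\|_{\infty\to\infty}\le C/n.$$
Since $\|S\|_\infty\le Cn$, the left side of (5) is bounded. We may therefore assume that $\lambda^{3/2}/n$ is below a small constant.

By (4), (9), (10) and union bounds, outside an event of probability $\delta/2$,
$$\|S\|_\infty\le C\sqrt{n\lambda},\qquad\max_a\xi_a\le C\sqrt{\lambda/n},\qquad\|\hat P^{(k-1)}-P^*\|_\infty\le C\sqrt\lambda/k\quad(1\le k\le m).$$
The updates before $m_0$ are absorbed into $C$. In particular, $\bar P=P^*+I^{-1}S$ lies in $K$ and is within $C\sqrt{\lambda/n}$ of $P^*$ in each cell.

Fix a cell $i$ and consider the predictable numbers
$$c_t=1\{\rho(a_t,i)\le r\}\max_z|w_t(z)-1/p_t(z|P^*)|.$$
For $(k-1)^2M<t\le k^2M$ we have $c_t\le C\sqrt\lambda/k$. At most $Ck^2$ of the first $k^2M$ readings have anchors in $B(i,r)$. Summation by parts gives
$$\sum_tc_t\le C\sqrt{n\lambda},\qquad\sum_tc_t^2\le C\lambda(1+\log m)\le C\lambda^2.$$

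With the ideal weights $1/p_t(z|P^*)$, we would have $\nabla L(P^*)=-2S/n$ and $\nabla^2E(P^*)=2I/n$. The first sum above bounds the change in the Hessian. The second, with (9), bounds the change in the gradient. So, outside a further event of probability $\delta/2$, uniformly over blocks,
$$\nabla L(P^*)=-2S/n+O(\lambda^{3/2}/n),\qquad\nabla^2L(P^*)=2A+O(\sqrt{\lambda/n}).$$
Taylor expansion and bandedness give $\|\nabla L(\bar P)\|_\infty\le C\lambda^{3/2}/n$.

Apply Lemma 2 with this $\bar P$, with $g=\nabla L(\bar P)$ and $H=\int_0^1\nabla^2L(\bar P+se)\,ds$. We have $\|H-2A\|\le C(\epsilon+\sqrt{\lambda/n})$, so the curvature hypothesis holds for small $\epsilon$. Lemma 1 supplies the initial accuracy, and (12) gives (5). *Q.E.D.*

### 4.4 The Role of the Assumptions

We first compare with [1]. Fix $M$, take $O=V$, and let the beliefs obey a law of large numbers with limit law $\pi$. The coefficients of $\Delta$ then converge to those of a polynomial $\bar\Delta$. Part (a) asks only that $P^*$ be its unique zero in $K$. For stationary exogenous beliefs this is necessary, since another zero would give the same law for all the data.

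Dominance is used in [1] to make the Jacobian of the mean field Hurwitz. By [1, Eqs. (44)–(45)], the rows of that Jacobian are weighted integrals of the vectors $\nabla p(z|b,P^*)$. Its nonsingularity therefore forces $\nabla^2\bar\Delta(P^*)$ to be positive definite. So in this setting E3 converges when $K$ is a small box around $P^*$, which corresponds to the local conclusion of [1]. It also converges on every larger $K$ in which $P^*$ is identifiable.

The next result shows that A 2 and A 3 describe exactly the problems that have the parametric rate and can be learned locally.

**Proposition 3.** *Consider a family of planar problems with common $D,r,|Z|,\nu$, satisfying A 1. Let the beliefs be non-random with period $M$, and let $p_t(z|P)\ge p_1>0$ throughout. Then A 2 and A 3 hold for all $P^*\in K$, with $O=V$ and common $\sigma,\omega$, if and only if both of the following hold uniformly over the family, the true maps and the cells.*

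*(i) For some $v$ and all $n\ge1$, some estimator, of any cost, has cell error at most $v/\sqrt n$ with probability at least $3/4$ after $nM$ readings.*

*(ii) For each $\epsilon>0$ there are $R_\epsilon,n_\epsilon$ such that some estimator of cell $i$ has error at most $\epsilon$ with probability at least $3/4$, using only those of the first $n_\epsilon M$ readings that are anchored in $B(i,R_\epsilon)$.*

*Proof.* Under A 2 and A 3, E3 with $p_0=1$ has both properties, by (4) and Remark 2.

Conversely, by periodicity $\Delta_a$ does not depend on $n$. Consider the readings anchored in a set $F$. The Kullback–Leibler divergence of their law under $P$ from that under $P^*$ is at most $n\sum_{a\in F}\Delta_a(P)/p_1$. If they admit a test between $P$ and $P^*$ with both errors at most $1/4$, Pinsker's inequality gives
$$\sum_{a\in F}\Delta_a(P)\ge p_1/(2n).$$
Let $x=|P_i-P_i^*|>0$. Property (i) provides such a test with $F=V$ and $n=\lfloor4v^2/x^2\rfloor+1\le(4v^2+2)/x^2$. This proves A 2.

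If $x>2\epsilon$, property (ii) provides a test with $F=B(i,R_\epsilon)$ and $n=n_\epsilon$. Hence the premise of A 3 forces $x\le2\epsilon$ whenever $R>\max(R_\epsilon,2n_\epsilon/p_1)$. *Q.E.D.*

Under A 1 and A 2 with $O=V$, a global minimizer of $L$ has squared cell errors at most $\sigma^2\sum_a\xi_a$, in any dimension. By (10) it satisfies, for suitable constants,
$$\Pr\big(\|\hat P-P^*\|_\infty\le CM^Cn^{-c}\big)\ge2/3.\tag{14}$$
This is much weaker than (4). Even so, it becomes computationally unattainable if either planarity or A 3 is dropped.

**Proposition 4.** *Unless NP = RP, no randomized estimator running in time polynomial in $M$ and $n$ satisfies (14), for any fixed $c,C>0$, on either of these classes:*

*(i) problems with $d=3$ satisfying A 1–A 3;*

*(ii) problems with $d=2$ satisfying A 1 and A 2.*

*This holds with $D=2$, $O=V$, known poses, $\nu=1$, and suitable fixed $r,|Z|,\sigma,\omega$.*

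*Proof.* By Valiant and Vazirani [18], a randomized polynomial-time algorithm that finds the satisfying input of every uniquely satisfiable circuit would imply NP = RP.

Write such a circuit as linear equations in Boolean variables. The gate $y=u\wedge v$ becomes $u=y+a$, $v=y+b$, $f=a+b$, with new variables $a,b,f$. The gate $y=\neg u$ becomes $u+y=1$, and the output is set to 1. This gives $n_e$ equations in $n_v\ge2$ variables with exactly one Boolean solution. Each equation has at most three variables, with coefficients $\pm1$. Pad it to three using zero coefficients.

(i) *Geometry.* Let $W$ be the least power of two with $W\ge n_v+2n_e$, and put $\epsilon=1/W$. Let $V$ be a box with sides $2n_eW$, $n_vW$ and $2W$.

Cut its lower half into $n_v$ parallel bars of cross-section $W\times W$, one for each variable. Cut its upper half into $2n_e$ such bars running in the perpendicular direction. Give each equation two adjacent upper bars, which will copy its second and third variables. Every bar is a chain of at most $W$ cubes of side $W$.

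Write $x_j=P_j\in[0,1]$, and list the following polynomials:

- $x_j-x_k$ and $x_j(x_k-\epsilon)$, for each ordered pair of lattice neighbors in the same bar, anchored at $j$;
- for each upper bar, one difference $x_j-x_k$ across its contact with the lower bar that it copies;
- for each equation, its left side minus its right side, with the constant term multiplied by $\epsilon$, evaluated at three touching cells where its two upper bars meet the lower bar of its first variable.

Anchor the last two kinds at an upper cell involved. Each cell anchors at most 14 polynomials; pad the list to 14 with zeros. All are multi-affine and bounded by 4.

*Sensor.* At cell $a$, the sensor picks one of these polynomials $f$ uniformly. It reports the index of $f$ and a bit that equals 1 with probability $\frac12+f(q)/8$. The cells are visited cyclically. By multi-affinity, $\Delta_a(P)$ is a fixed multiple of the sum of $f(P)^2$ over the polynomials at $a$.

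Let $P^*$ equal $\epsilon$ times the solution bit on each bar. Every $f$ vanishes at $P^*$, so the readings are independent and uniform.

*Verification of A 2.* Given $P$, put $s^2=\sum_ff(P)^2$. We first bound the oscillation of $x$ on a bar.

By the discrete Poincaré inequality, the means of $x$ over nested dyadic cubes of sides $2^l$ and $2^{l+1}$ differ by at most $C2^l2^{-3l/2}s$. These bounds are summable, which is where three dimensions are used. So each $x_j$ is within $Cs$ of the mean over its $W$-cube.

To compare two cubes in one bar, join corresponding cells by axial segments. Each axial edge is used at most $W$ times, and there are at most $W^4$ such edges. By Cauchy–Schwarz the two means differ by at most $W^{-3}\cdot W\cdot W^2s=s$. Thus the oscillation on each bar is at most $Cs$.

A bar has at least $W^2$ edges, so one of them satisfies $|x_j(x_k-\epsilon)|\le\epsilon s$. If either factor has modulus at least $\epsilon/4$, the other has modulus at most $4s$. Otherwise $\epsilon/2\le|x_j-x_k|\le s$, and so $x_j\le s$. In every case, the whole bar is within $Cs$ of $\epsilon$ times a single bit.

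At the map defined by these bits, each affine polynomial in our list is an integer multiple of $\epsilon$ of modulus at most $Cs$. If $s<c\epsilon$, they all vanish, so the bits form the unique solution and $\|P-P^*\|_\infty\le Cs$. If $s\ge c\epsilon$, then $\|P-P^*\|_\infty\le\epsilon+Cs$, which is again $O(s)$. This proves A 2 with an absolute constant.

*Verification of A 3.* Its premise, applied to the first two polynomials at $i$, gives $|x_i(x_i-\epsilon)|\le CR^{-1/2}$. Hence $|x_i-P_i^*|\le\epsilon+CR^{-1/4}$. If $R<W^2$, then $\epsilon<R^{-1/2}$. If $R\ge W^2$, then $B(i,R)=V$ and A 2 applies. So A 3 holds with $\omega(R)=CR^{-1/4}$.

*Reduction.* Feed uniform readings to the estimator, with $n$ polynomial in $M$ and large enough that the bound in (14) is below $\epsilon/2$. Rounding gives the satisfying input with probability at least $2/3$.

(ii) Use the same construction with $W=\epsilon=1$. Flatten the box by $(j_1,j_2,j_3)\mapsto(2j_1+j_3,j_2)$, so that $r=3$ suffices. Every cell now satisfies $x_j(1-x_j)\le2s$ and is within $4s$ of a bit. For $s<c$ these bits annihilate all the affine polynomials, so they form $P^*$. For $s\ge c$ the inequality in A 2 is trivial. The same reduction applies. *Q.E.D.*

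### 4.5 An Example

We show that a change of estimator was needed. Take two binary cells with true values $(1,0)$. The sensor reads $(q_1,q_2)$ when facing forward and $(q_2,q_1)$ when facing backward. The belief gives these poses the probabilities $2/3$ and $1/3$.

For an estimate $(x,y)$, the mean reading is $\frac13(2x+y,\ x+2y)$. This linear map is invertible, so (6) holds and Proposition 1(a,b) applies.

In this example E2 moves $(x,y)$ a fraction $\gamma_t\in(0,1]$ of the way to $(c_1,1-c_1)$, where
$$c_1=\frac{\theta x(1-y)}{\theta x(1-y)+(1-x)y}.$$
Here $\theta=2$ after the reading $(1,0)$, and $\theta=1/2$ after $(0,1)$. At the true map, $1-c_1$ vanishes to second order. The Jacobian of the mean field is therefore minus the identity. The belief is constant, so both assumptions of [1] hold.

However, if $h=\max(x,1-y)\le1/8$, either reading gives $c_1\le2h^2/(1-h)^2\le h/2$. Thus $h_{t+1}\le(1-\gamma_t/2)h_t$. Since $\sum\gamma_t=\infty$, E2 converges surely to $(0,1)$, and both cells are wrong.

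## 5 Application: Simultaneous Localization and Mapping

In the hybrid scheme of [1], a landmark filter supplies the beliefs and a frequentist estimator builds the dense map. We verify our assumptions for a class of range sensors, and then allow errors in the filter.

### 5.1 Range Sensors

Let $D=2$. Each of finitely many poses $s$ defines a ray of $h$ distinct cells. Let $f_s(P)\in\mathbb R^{h+1}$ be the law of the position of the first occupied cell, the last entry meaning that the ray is empty. The reading has law $\Gamma f_s(P)$, where the noise matrix satisfies $|\Gamma y|\ge\varsigma|y|$ for some $\varsigma>0$. Let $O$ consist of the cells that some ray reaches with positive probability under $P^*$.

**Proposition 5.** *Assume A 1 and $\sum_{t\le nM}b_tb_t^T\succeq\mu n\,\mathrm{Id}$ with $\mu>0$. Suppose that each cell of $O$ is reached along some ray with probability at least $v>0$. Then (6) holds with $\kappa=\mu\varsigma^2v^2/(h(h+1))$, and A 2 and A 3 follow.*

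*Proof.* If $P=P^*$ on $O$, the maps agree along every ray up to and including its first surely occupied cell, if any. Hence $\Delta(P)=0$. In general,
$$\Delta(P)\ge\mu\varsigma^2\sum_s|f_s(P)-f_s(P^*)|^2.$$
Let $i$ be the $k$th cell of a ray, and let $g=\sum_{l\ge k}f_l$ be the probability of reaching it. Since $f_k=P_ig$,
$$g^*(P_i-P_i^*)=(f_k-f_k^*)-P_i(g-g^*),$$
where stars denote values at $P^*$. The right side combines the entries of $f-f^*$ with coefficients in $[-1,1]$. If $g^*\ge v$, then $v^2|P_i-P_i^*|^2\le(h+1)|f-f^*|^2$. Each ray serves at most $h$ cells. Sum over $O$ and apply Proposition 2(ii). *Q.E.D.*

For a deterministic map, $v=1$. The condition on the beliefs does not require small pose errors. For example, let the heading be known and let the position error be a lattice Gaussian of any fixed width.

By Poisson summation, its Fourier series is strictly positive. This remains true after symmetric truncation at a large enough fixed radius. The convolution matrix, restricted to any set of admissible positions, then has least eigenvalue bounded below. After its rows are normalized, its least singular value is still bounded below. If every pose is the center of at least a fixed multiple of $n$ beliefs, $\mu$ is independent of $M$.

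For such surveys, with A 1, E3 recovers the visible part of any deterministic planar map exactly, with high probability, from $O(\log M)$ readings per cell.

### 5.2 Imperfect Beliefs

The errors of a landmark filter are correlated in time, and its beliefs are approximate. Let $\mathcal G_t$ be generated by all the beliefs and by $z_1,\dots,z_t$, with $\mathcal G_t=\mathcal G_0$ for $t<0$.

**Proposition 6.** *Let $d\le2$ and $p_0=1$. Replace the sampling assumption of Section 2.1 by the following: for some integer $\tau\ge1$, the law of each $z_t$ given $\mathcal G_{t-\tau}$ is within total variation $\beta$ of $p_t(\cdot|P^*)$. Then on $\Omega_m$, outside an event of probability $\delta$,*
$$\max_{i\in O}|\hat P_i^{(m)}-P_i^*|\le C\Big(\beta+\sqrt{\tau\log(2M/\delta)/n}\Big).$$

*Proof.* Condition on the beliefs. In each coefficient of $nN_a$, center the $t$th term given $\mathcal G_{t-\tau}$. This changes the sum by at most $C\beta n$.

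The centered terms in each residue class modulo $\tau$ are martingale differences. By the inequalities of Hölder and Hoeffding, the whole sum has moment generating function at most $\exp(C\tau ns^2)$ at $s$. A union bound then gives the stated bound for $\max_a\xi_a$. Apply the deterministic estimate (13) if this bound is small. Otherwise the claim is trivial. *Q.E.D.*

Thus the bias caused by miscalibration, including truncation of a Gaussian belief, does not grow with the map.

## 6 Conclusion

For finite-range sensors and calibrated beliefs, persistent identifiability suffices for global consistency at linear cost. In the plane, under A 1–A 3, the same estimator has parametric cellwise accuracy independent of the map size, and it is efficient in regular cases. In three dimensions the same assumptions allow a conflict between accuracy and polynomial-time computation, unless NP = RP. The constants grow rapidly with the sensor footprint and with $\sigma$. Reducing them for specific sensors, and testing the method on real data, remain open.
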